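\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Eb}{\overline{E}_1}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\rm tv}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}

\title{A Note on the Stability of Random Walks with Absorbing Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article we give a short proof of the stability theorem of Del Moral and Jasra for a random walk conditioned to stay in an interval of $d$ sites. The proof uses the eigenvalues of the killed walk, the Cauchy-Schwarz inequality and a one-line inequality on normalized vectors. It needs neither the contraction theory of Feynman-Kac semigroups nor a comparison of survival probabilities, and it improves both estimates on the conditional distributions by a factor of order $d$. We also determine the holding probabilities for which the rate originally stated is valid, and we obtain the exact rate in the remaining cases.
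\end{abstract}

\section{Introduction}

A random walk which is stopped on leaving an interval describes the fortune of a gambler up to the end of the game; its analysis by sine expansions can be found in Feller's book~\cite[chapter XIV]{feller}. Given that the game is still running, the law of an aperiodic walk forgets its starting point and approaches a quasi-invariant distribution. Limits of this kind go back to Yaglom~\cite{yaglom} for branching processes, and to Darroch and Seneta~\cite{ds} for finite chains.

Conditioning makes the evolution of these laws nonlinear, and its stability governs the variance of the associated particle samplers~\cite{dm1,dm2}. With this application in mind, Del Moral and Jasra gave four explicit stability estimates for the absorbed walk, which form the main result of their article~\cite[theorem 3.2]{dj}. Their proof diagonalizes the Doob process of the walk and bounds its Dobrushin coefficient by an inequality of Diaconis and Stroock~\cite{dst}. This bound is transferred to the conditional transition operators, and then inserted in a general Lipschitz inequality for Feynman-Kac semigroups~\cite[proposition 12.1.7]{dm2}. The last step requires a time-uniform bound on ratios of survival probabilities~\cite[proposition 5.1]{dj}. That bound is the technical part of the argument, and it is derived from expansions in Chebyshev polynomials.

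Several general methods apply to the same question. Contraction estimates under minorization or Lyapunov conditions are developed in~\cite{cv,dhj}, and Poincar\'e, Nash and Harnack inequalities are used in~\cite{dhs}. Two works are closer to ours. Diaconis and Miclo~\cite[theorems 1 and 3]{dmi} compare the conditioned chain with its Doob process, at the cost of the ratio between the extreme values of the ground state. O\c{c}afrain~\cite[theorem 3 and lemma 1]{oc} weights the initial law by the ground state, which makes the evolution linear, and applies the Cauchy-Schwarz inequality. He controls the normalizing constant by a $\chi^2$ estimate, first near equilibrium and then after a waiting time. Both results bound the distance to equilibrium, whereas the theorem of~\cite{dj} also contains a Lipschitz estimate between two arbitrary flows.

Our objective is to prove the whole theorem directly. We borrow the normalization by the ground state, but we keep the symmetric matrix of the killed walk and the ordinary Euclidean norm. The difference of two initial laws, so normalized, is orthogonal to the ground state and therefore contracts. The total masses never fall below $1$, so that no further estimate is needed to return to probability measures. All three total variation bounds are read from this one vector, and every step of~\cite{dj} listed above is dispensed with, except for the computation of the eigenvalues. The ingredients are classical; our contribution is the shortcut, together with the smaller constants it gives. We also correct the rate stated in~\cite{dj}, which overlooks the negative eigenvalues and fails for nearly periodic walks. The variance analysis of~\cite{dj} is not discussed here.

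The remaining sections are arranged as follows. Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:model} presents the model and states the results. Section~\ref{sec:proof} contains the complete proof of the stability theorem. Two complements, which that proof does not use, are established in the appendix.

\section{Notation}\label{sec:notation}

Throughout, $S=\{1,\ldots,d\}$ with $d\geq 2$; on a single site there is nothing to estimate. Functions and measures on $S$ are both regarded as vectors of $\RR^d$, and products of vectors are taken pointwise. For $A\subset S$ we write
$$
p(f):=\sum_{x\in S}p(x)f(x),\qquad p(A):=p(1_A),\qquad
\nm{p}^2:=\sum_{x\in S}p(x)^2,\qquad \tv{p}:=\frac12\sum_{x\in S}|p(x)|.
$$
If $m(1)=0$, the positive and the negative part of $m$ both have mass $\tv{m}$, so that
\begin{equation}\label{basic}
\nm{m}\leq\sqrt2\,\tv{m}\qquad\mbox{and}\qquad |m(f)|\leq\tv{m}\quad\mbox{for }0\leq f\leq1 .
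\end{equation}
For a probability measure $\mu$ and a Markov matrix $M$ we set
$$
\nm{f}_{2,\mu}^2:=\mu(f^2)\qquad\mbox{and}\qquad \beta(M):=\max_{x,y\in S}\tv{\delta_xM-\delta_yM}.
$$
Finally, we put
$$
a:=\frac{\pi}{d+1},\qquad \epsilon:=\sin a\qquad\mbox{and}\qquad s_k(d):=\sqrt{\frac{d+1}{2}}~\epsilon^{-k}.
$$
From now on the letter $\pi$ is reserved for the quasi-invariant distribution.

\section{Description of the model}\label{sec:model}

\subsection{The absorbed walk and its Doob process}

Fix $\theta\geq0$. The walk $X_n$ on $\ZZ$ moves to each of its two neighbors with probability $1/(2+\theta)$, and otherwise stays in place. It starts from a law $\eta_0$ on $S$ and is killed at its exit time $T_X$ from $S$. The killed walk has the symmetric nonnegative transition matrix $Q$ given by
$$
Qf(x)=\frac{f(x-1)+\theta f(x)+f(x+1)}{2+\theta}\qquad\mbox{with}\quad f(0)=f(d+1)=0 .
$$
By symmetry $Q$ acts in the same way on measures and on functions. Thus
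$$
\eta_n:=\mbox{\rm Law}(X_n~|~T_X>n)
$$
is the probability vector proportional to $Q^n\eta_0$. We write $\eta_n'$ for the flow issued from a second initial law $\eta_0'$.

The ground state of $Q$, its eigenvalue and the rescaled matrix are
$$
h(x):=\sin(ax)\in[\epsilon,1],\qquad E_0:=\frac{\theta+2\cos a}{\theta+2}\qquad\mbox{and}\qquad \Qb:=Q/E_0 .
$$
The function $\varphi_0$ of~\cite{dj} is a constant multiple of $h$. The quasi-invariant distribution, the transition matrix of the Doob process and the invariant law of that process are
$$
\pi:=\frac{h}{\sum_{x\in S} h(x)},\qquad M_\varphi(x,y):=\frac{\Qb(x,y)\,h(y)}{h(x)}\qquad\mbox{and}\qquad \pi_\varphi:=\frac{h^2}{\nm{h}^2}.
$$

\subsection{Stability estimates}

The rate in our estimates is
$$
r:=\max\left\{\Eb,~\frac{2\cos a-\theta}{2\cos a+\theta}\right\}\qquad\mbox{with}\qquad
\Eb:=\frac{\theta+2\cos 2a}{\theta+2\cos a}=1-\frac{4\sin(3a/2)\sin(a/2)}{\theta+2\cos a}.
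$$

\begin{theorem}\label{main}
Let $\theta\geq0$ and $n\geq0$. Whenever $\pi_\varphi(f)=0$, the Doob process satisfies
\begin{equation}\label{doob}
\nm{M_\varphi^nf}_{2,\pi_\varphi}\leq r^n\,\nm{f}_{2,\pi_\varphi}\qquad\mbox{and}\qquad
\beta(M_\varphi^n)\leq \frac{s_1(d)}{\sqrt2}~r^n .
\end{equation}
For all initial laws, the conditional distributions satisfy
\begin{equation}\label{flow}
\tv{\eta_n-\eta_n'}\leq\frac{\sqrt{2(d-1)}}{\epsilon}~r^n~\min\left\{1,\frac{\tv{\eta_0-\eta_0'}}{\epsilon}\right\}.
\end{equation}
In particular,
\begin{equation}\label{flow2}
\tv{\eta_n-\pi}\leq s_2(d)\,r^n\qquad\mbox{and}\qquad
\tv{\eta_n-\eta_n'}\leq s_3(d)\,r^n\,\tv{\eta_0-\eta_0'}.
\end{equation}
\end{theorem}

We prove the theorem in section~\ref{sec:proof}. The two constants in (\ref{flow}) have orders $d^{3/2}$ and $d^{5/2}$, while $s_2(d)$ and $s_3(d)$ have orders $d^{5/2}$ and $d^{7/2}$.

Theorem 3.2 of~\cite{dj} consists of the four inequalities (\ref{doob}) and (\ref{flow2}), written with $\Eb$ in place of $r$, without the factor $1/\sqrt2$, and with an extra factor $(2+\theta)/(1+\theta)$ in the last one. Observe that
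\begin{equation}\label{threshold}
r=\Eb\quad\Longleftrightarrow\quad\theta\geq\cos a-\cos2a .
\end{equation}
This condition holds as soon as $\theta\geq\min\{1,3a^2/2\}$. Under (\ref{threshold}), theorem~\ref{main} contains the statement of~\cite{dj}.

That statement is made for every $\theta\geq0$, but some restriction is necessary. For $d=3$ and $\theta=0$ we have $\Eb=0$, although $\eta_0=\delta_1$ gives $\eta_1=\delta_2\neq\pi$. The discrepancy comes from~\cite[section 5.2]{dj}, where the squares of all nontrivial eigenvalues of $M_\varphi$ are bounded by the square of $\Eb$. The next proposition shows that we have lost nothing in replacing $\Eb$ by $r$.

\begin{prop}\label{sharp}
None of the four inequalities in (\ref{doob}) and (\ref{flow2}) remains true when $r$ is replaced by a smaller number, even with a larger constant depending on $(d,\theta)$. Hence each inequality of~\cite[theorem 3.2]{dj} is valid if and only if $\theta\geq\cos a-\cos 2a$.
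\end{prop}

If one keeps track of all the eigenvalues, the same argument gives a constant free of $d$. Size-free estimates with unspecified constants are obtained for much more general domains in~\cite{dhs}.

\begin{prop}\label{uniform}
For all $d\geq 2$, $\theta\geq0$, $n\geq0$ and all initial laws, $\tv{\eta_n-\eta_n'}\leq 9\,r^n$.
\end{prop}

Both propositions are proved in the appendix.

\section{Stability analysis}\label{sec:proof}

\subsection{Spectral decomposition}

For $1\leq k\leq d$ the nonzero function $h_k(x):=\sin(kax)$ vanishes at $0$ and $d+1$. The addition formula for the sine gives
$$
\Qb h_k=\lambda_kh_k\qquad\mbox{with}\qquad \lambda_k:=\frac{\theta+2\cos ka}{\theta+2\cos a}.
$$
Since $1=\lambda_1>\cdots>\lambda_d$ and $\Qb$ is symmetric, the $h_k$ form an orthogonal basis. Moreover $h_1=h$ and $\max_{k\geq2}|\lambda_k|=\max\{\lambda_2,-\lambda_d\}=r$. Therefore
\begin{equation}\label{gap}
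\Qb h=h,\qquad\mbox{and}\qquad \nm{\Qb^nw}\leq r^n\nm{w}\quad\mbox{whenever } w(h)=0 .
\end{equation}
We also have $\nm{h_k}^2=\frac12\sum_{x=0}^d(1-\cos 2kax)=(d+1)/2$, so that $s_1(d)=\nm{h}/\epsilon$.

\subsection{Normalized vectors}

The following is a version of the familiar estimate for Bayes' rule (see for instance~\cite{dm1}).

\begin{lemma}\label{norm}
For any nonnegative nonzero vectors $p$ and $q$ there is a set $A\subsetneq S$ such that
$$
\tv{\frac{p}{p(1)}-\frac{q}{q(1)}}\leq\frac{|(p-q)(A)|}{\max\{p(1),q(1)\}} .
$$
\end{lemma}

\begin{proof}
We may assume $p(1)\geq q(1)$. Let $A$ be the set where $p/p(1)>q/q(1)$. Both vectors have mass $1$, so $A\neq S$ and the left-hand side equals
$$
\frac{p(A)}{p(1)}-\frac{q(A)}{q(1)}\leq\frac{p(A)-q(A)}{p(1)}.
$$
\end{proof}

\subsection{Proof of theorem~\ref{main}}

We set
$$
w:=\frac{\eta_0}{\eta_0(h)}-\frac{\eta_0'}{\eta_0'(h)}\qquad\mbox{and}\qquad
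\kappa:=\min\left\{1,\frac{\tv{\eta_0-\eta_0'}}{\epsilon}\right\}.
$$
The vectors $h\eta_0$ and $h\eta_0'$ have mass at least $\epsilon$, and $hw$ is the difference of their normalizations. Lemma~\ref{norm}, followed by (\ref{basic}) with $m=\eta_0-\eta_0'$ and $f=h1_A$, gives $\tv{hw}\leq\kappa$. Since $w(h)=0$, we deduce from (\ref{gap}) and (\ref{basic}) that
\begin{equation}\label{key}
\nm{\Qb^nw}\leq r^n\nm{w}\leq\frac{r^n}{\epsilon}\,\nm{hw}\leq\frac{\sqrt2}{\epsilon}~r^n\,\kappa .
\end{equation}

\paragraph{The conditional distributions.}
The laws $\eta_n$ and $\eta_n'$ are the normalizations of the nonnegative vectors $p:=\Qb^n\eta_0/\eta_0(h)$ and $q:=\Qb^n\eta_0'/\eta_0'(h)$. We have $p-q=\Qb^nw$, and $p(1)\geq p(h)=1$ because $\Qb h=h\leq1$. By lemma~\ref{norm} and the Cauchy-Schwarz inequality,
\begin{equation}\label{cs}
\tv{\eta_n-\eta_n'}\leq\sqrt{d-1}~\nm{\Qb^nw}.
\end{equation}
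Together with (\ref{key}), this is (\ref{flow}).

To deduce (\ref{flow2}), note that $\eta_0'=\pi$ implies $\eta_n'=\pi$, so that only the constants have to be compared. The function $h/\epsilon$ equals $1$ at both ends of $S$. At the other sites, which exist only if $d\geq3$, it is at least $\sin 2a/\sin a=2\cos a\geq\sqrt2$. Hence $s_1(d)^2\geq2+2(d-2)=2(d-1)$, as required.

\paragraph{The Doob process.}
We have $M_\varphi^n(x,z)=\Qb^n(x,z)h(z)/h(x)$. Choosing $\eta_0=\delta_x$ and $\eta_0'=\delta_y$ in (\ref{key}), we find
$$
\tv{\delta_xM_\varphi^n-\delta_yM_\varphi^n}=\tv{h~\Qb^nw}\leq\frac12\,\nm{h}\,\nm{\Qb^nw}\leq\frac{s_1(d)}{\sqrt2}~r^n .
$$
Finally, $hM_\varphi^nf=\Qb^n(hf)$ and $\nm{f}_{2,\pi_\varphi}=\nm{hf}/\nm{h}$, while $\pi_\varphi(f)=0$ means that $hf$ is orthogonal to $h$. The first inequality in (\ref{doob}) is thus (\ref{gap}) applied to $hf$. The theorem is proved.\qed

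\appendix

\section*{Appendix}

\subsection*{Proof of proposition~\ref{sharp}}

A negative rate is ruled out by taking $n=1$. It is therefore enough to find data for which each left-hand side is at least a positive multiple of $r^n$, for all $n$. Choose $k\geq2$ with $|\lambda_k|=r$, and note that $r\leq1$.

The nonconstant function $f=h_k/h$ satisfies $\pi_\varphi(f)=0$ and $M_\varphi^nf=\lambda_k^nf$. It gives equality in the first part of (\ref{doob}). By (\ref{basic}), the oscillation of $M_\varphi^nf$ is at most $\beta(M_\varphi^n)$ times that of $f$, whence $\beta(M_\varphi^n)\geq r^n$.

Next, take $\eta_0'=\pi$ and let $\eta_0$ be proportional to the nonnegative vector $h+\epsilon h_k$. Then $\eta_n$ is the normalization of $h+\epsilon\lambda_k^nh_k$, whose mass is at most $2d$. As $h_k$ is orthogonal to $h$ and bounded by $1$ in absolute value,
$$
2\tv{\eta_n-\pi}\geq|(\eta_n-\pi)(h_k)|\geq\frac{\epsilon\,r^n\,\nm{h_k}^2}{2d}\geq\frac{\epsilon}{4}~r^n .
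$$
This covers both parts of (\ref{flow2}). The last assertion follows from (\ref{threshold}) and theorem~\ref{main}.\qed

\subsection*{Proof of proposition~\ref{uniform}}

Set $z:=r^{2n}$. We may assume $z\leq1/81$, since otherwise the claim is trivial. For $2\leq k\leq d$ put $j:=\min\{k,d+1-k\}$. Pointwise we have $|h_k|=|h_j|\leq jh$, so the vector $w$ of section~\ref{sec:proof} satisfies $|w(h_k)|\leq2j$.

The value $j=1$ occurs only for $k=d$, and $|\lambda_d|\leq r$. Each value $j\geq2$ occurs at most twice. For these values, the concavity of the nonnegative sequence $(\lambda_i)_{1\leq i\leq(d+1)/2}$ and Bernoulli's inequality give
$$
|\lambda_k|\leq\lambda_j\leq1-(j-1)(1-\lambda_2)\leq\lambda_2^{\,j-1}\leq r^{j-1}.
$$
Using (\ref{cs}), Parseval's identity and $j^2\leq4^{j-1}$, we conclude that
\begin{align*}
\tv{\eta_n-\eta_n'}^2&\leq\frac{2(d-1)}{d+1}\sum_{2\leq k\leq d}\lambda_k^{2n}\,w(h_k)^2\\
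&\leq8\Big(z+2\sum_{j\geq2}j^2z^{j-1}\Big)\leq8z\Big(1+\frac{8}{1-4z}\Big)\leq81\,z .
\end{align*}
Taking square roots proves the proposition.\qed

\end{document}
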